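\documentclass[11pt]{amsart}

\usepackage{amssymb, amsthm, amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[margin = 1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DGM}[1]{(\mathrm{Dgm}_{#1}, w_{#1})}

\begin{document}

\title[A short proof of nonembeddability of persistence diagrams]{A Short Proof of Nonembeddability for Persistence Diagrams with $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Wagner says that for $p>2$, no feature map on persistence diagrams is a coarse embedding of the $p$-Wasserstein metric into a Hilbert space. We prove this from the definitions, using one telescoping sum and the Cauchy--Schwarz inequality. The same proof covers the bottleneck distance.
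\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A kernel on persistence diagrams represents them as vectors in a Hilbert space, and one would like to know how much of the $p$-Wasserstein metric such a representation can retain. A weak requirement is that it be a coarse embedding. \citet{BW} and, independently, \citet{MV} showed that this requirement cannot be met when $p=\infty$, and \citet{Wagner} showed the same for $2<p<\infty$. Wagner's proof is a reduction, through a theorem of \citet{Nowak}, to the theorem of \citet{JR} that $\ell_p$ has no coarse embedding into a Hilbert space. This note gives a direct proof for all $2<p\leq\infty$ that relies on no earlier theorem. Beyond Cauchy--Schwarz, the only fact it needs about Hilbert space is that a sum of $n$ unit vectors with independent random signs has mean square length $n$.

\section{Background}
\label{sec:background}

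\subsection{Persistence diagrams and their distances}
\label{subsec:diagrams}

We use the conventions of \citet{Wagner}, allowing also $p=\infty$, in which case $1/p=0$.

\begin{definition}
A \emph{persistence diagram} is a countable indexed family of points $(b,d)\in\R^2$ with $b<d$. A \emph{partial matching} of two diagrams is a bijection between a subset of the first index set and a subset of the second.
\end{definition}

\begin{definition}
Let $1\leq p\leq\infty$. Given a partial matching, charge $\|z-z'\|_\infty$ for each matched pair of points $z,z'$, and charge $(d-b)/2$ for each unmatched point $(b,d)$ of either diagram. The \emph{$p$-cost} of the matching is the $\ell_p$ norm of this list of charges. The \emph{$p$-Wasserstein distance} $w_p$ between two diagrams is the infimum of the $p$-costs of their partial matchings. The diagrams at finite distance from the empty diagram, identified when their distance is zero, form the metric space $\DGM{p}$.
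\end{definition}

\subsection{Coarse embeddings and known obstructions}
\label{subsec:coarse}

We take Hilbert spaces to be real. A complex Hilbert space becomes a real one, with the same norm, on taking the real part of its inner product.

\begin{definition}
\label{def:coarse}
A \emph{coarse embedding} of a metric space $(X,d)$ into a Hilbert space $H$ is a map $f\colon X\to H$ such that
\[
\rho_-(d(x,y))\leq\|f(x)-f(y)\|\leq\rho_+(d(x,y))\qquad(x,y\in X)
\]
for some non-decreasing functions $\rho_\pm\colon[0,\infty)\to[0,\infty)$ with $\rho_-$ unbounded.
\end{definition}

The results recalled in the rest of this section serve for comparison and attribution only. \citet{JR} rule out a coarse embedding of $\ell_p$, $p>2$, by combining Schoenberg's theorems on kernels, an extension theorem for H\"older maps, an invariant mean, and a theorem of \citet{AMM} on positive definite functions. The shortest alternative we know of in the literature uses the sharp metric cotype inequality of \citet{MN}, which compares long and short increments of a map on a discrete torus. They prove it for Hilbert space by a Fourier expansion and an estimate of the resulting multipliers \citep[Proposition~3.1]{MN}, and for $K$-convex spaces by smoothing and the Rademacher projection \citep[Section~4]{MN}. \citet{EMN} prove it with martingales. See also \citet{CWX} and \citet{Wang} for approaches to more general targets through cut smoothing and divergence liftings. To reach persistence diagrams by this route, one wraps the torus into $\ell_p$ with complex exponentials \citep[Section~1.3.1]{EMN} and then embeds its image in $\DGM{p}$.

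Lemma~\ref{lem:cube} below is a worst-case variant of the metric cotype inequality, and we claim no novelty for its statement. Averaging over random sign vectors and telescoping along coordinate lines are ideas from \citet[Section~4]{MN}. Pairing with a random sum of norming vectors is the classical device behind the duality of type and cotype. The simplification comes from making this pairing at the outset, with unit vectors that are constant along the lines on which we telescope. The proof then takes place on an ordinary cube and needs no torus, Fourier expansion, smoothing operator or martingale. The diagrams in Lemma~\ref{lem:diagrams} are arranged as in \citet[Lemma~9]{Wagner}, and we prove the two bounds on them that we need.

\section{Nonembeddability of diagrams with $p>2$}
\label{sec:main}

We place a cube of large dimension among the persistence diagrams, and then show that a Hilbert space cannot keep its neighboring points close and its opposite faces far apart. Throughout, $m$ is a positive integer and
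\[
n=m^2,\qquad Q=\{0,1,\dots,2m\}^n .
\]

\begin{lemma}
\label{lem:diagrams}
Let $1\leq p\leq\infty$. There are diagrams $D_x$, $x\in Q$, with $n$ points each, such that
\[
n^{-1/p}\|x-y\|_\infty\leq w_p(D_x,D_y)\leq\|x-y\|_\infty\qquad(x,y\in Q).
\]
\end{lemma}

\begin{proof}
Put $\delta=n^{-1/p}$, and let the $k$th point of $D_x$ be
\[
\delta\cdot\bigl(2mk,\ 2mk+4m+x_k\bigr),\qquad k=1,\dots,n.
\]
Matching points with equal indices costs $\delta\|x-y\|_p\leq\|x-y\|_\infty$. Conversely, take any partial matching and any $k$. If the $k$th point of $D_x$ is matched to the $k$th point of $D_y$, its charge is $\delta|x_k-y_k|$. If it is matched to another point or left unmatched, its charge is at least $2m\delta\geq\delta|x_k-y_k|$. So every partial matching costs at least $\delta\|x-y\|_\infty$.
\end{proof}

\begin{lemma}
\label{lem:cube}
Let $H$ be a Hilbert space and let $C,R\geq0$. Suppose that $F\colon Q\to H$ satisfies
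\begin{align*}
\|F(x)-F(y)\|&\leq C\quad\text{whenever }\|x-y\|_\infty\leq1,\\
\|F(x)-F(y)\|&\geq R\quad\text{whenever }\|x-y\|_\infty=2m.
\end{align*}
Then $R\leq4C$.
\end{lemma}

\begin{proof}
We may assume $R>0$. For $x\in Q$, write $x^{j\to t}$ for $x$ with its $j$th coordinate replaced by $t$, and set
\[
\Delta_j(x)=F(x^{j\to 2m})-F(x^{j\to 0}),\qquad u_j(x)=\frac{\Delta_j(x)}{\|\Delta_j(x)\|}.
\]
Here $\|\Delta_j(x)\|\geq R$, and neither vector depends on $x_j$.

Choose $x\in\{1,3,\dots,2m-1\}^n$ and $\eps\in\{-1,1\}^n$ uniformly and independently. The first hypothesis, applied on each of the two faces in direction $j$, gives $\|\Delta_j(x+\eps)-\Delta_j(x)\|\leq2C$. Hence
\begin{equation}
\label{eq:lower}
\langle\Delta_j(x+\eps),u_j(x)\rangle\geq R-2C.
\end{equation}

Fix all coordinates of $x$ and $\eps$ except the $j$th, and sum over the $2m$ values of $(x_j,\eps_j)$:
\begin{equation}
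\label{eq:telescope}
\sum_{x_j,\,\eps_j}\eps_j\bigl(F(x+\eps)-F(x)\bigr)=\Delta_j(x+\eps).
\end{equation}
Indeed, the terms $\eps_jF(x)$ cancel in pairs, and the others telescope as the $j$th coordinate of $x+\eps$ runs through $0,2,\dots,2m$. Take the inner product of \eqref{eq:telescope} with $u_j(x)$, which is the same for all $2m$ terms, and average over the remaining coordinates. By \eqref{eq:lower},
\[
R-2C\leq2m\,\E\bigl\langle F(x+\eps)-F(x),\ \eps_ju_j(x)\bigr\rangle.
\]
The signs are independent of each other and of $x$, so $\E\|\sum_j\eps_ju_j(x)\|^2=n$. Summing over $j$ and applying Cauchy--Schwarz, we obtain
\[
n(R-2C)\leq2m\,\E\Bigl\langle F(x+\eps)-F(x),\ \sum_{j=1}^n\eps_ju_j(x)\Bigr\rangle\leq2m\,C\sqrt n=2nC.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
If $2<p\leq\infty$, then no map from $\DGM{p}$ to a Hilbert space is a coarse embedding. The same holds for the subspace of finite diagrams.
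\end{theorem}

\begin{proof}
Suppose that $f$ is a coarse embedding of either space, with $\rho_\pm$ as in Definition~\ref{def:coarse}. By Lemma~\ref{lem:diagrams}, the map $F(x)=f(D_x)$ satisfies the hypotheses of Lemma~\ref{lem:cube} with $C=\rho_+(1)$ and $R=\rho_-(2mn^{-1/p})$. Therefore
\[
\rho_-\bigl(2m^{1-2/p}\bigr)\leq4\rho_+(1)\qquad\text{for every positive integer }m.
\]
Since $p>2$, the left side tends to infinity with $m$, a contradiction.
\end{proof}

\end{document}
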